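# Online Decision Making with Perfect Memory: No Regret Exactly for Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbar and Langbort studied a learner whose cost depends on the average of its last $H$ decisions. For linear costs, they showed that sublinear regret is impossible once $H$ is proportional to the horizon $T$. We show that nonlinear costs behave differently. When all past decisions are averaged, the minimax regret of any family of uniformly Lipschitz costs is either $O(\log T)$ or linear. For smooth, nondegenerate costs in which each type of consumer favours its own action, the first case occurs **if and only if the costs form a proper scoring rule**. For these costs we also determine the minimax regret for every $H$, up to a logarithmic factor: it is $H$ for improper costs and $1+H(1-H/T)^2$ for proper ones. Partial forgetting can therefore make a learnable problem unlearnable. The main tool is a volume inequality that every no-regret learner forces on the best-response map.

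## 1 Introduction

In online optimization, a learner chooses a decision, observes a cost function, and aims to do nearly as well as the best fixed decision. In the model of [Hebbar and Langbort, 2023], the cost is evaluated at the average of the learner's last $H$ decisions. One of their examples is a media outlet that consumers judge by its *reputation*, the mix of content it has published. For linear costs they prove an $O(\sqrt{TH})$ upper bound and an $\Omega(H)$ lower bound. Thus the outlet can learn only if its consumers are forgetful. They leave nonlinear costs open.

Suppose that there are $n$ genres, each with its own fans, and that a fan of genre $j$ has dissatisfaction $|x-e_j|^2$ with the reputation $x$. The best fixed reputation is then the empirical distribution of the consumers. An outlet that always publishes what its latest consumer wanted stays within $O(1/t)$ of this distribution. Its regret is logarithmic, even though its consumers remember everything. This raises two questions.

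**Q1:** *Which costs can be learned when the whole history is averaged?*

**Q2:** *Which regret rates can occur in that case?*

Now let the same consumers forget whatever is older than $T/2$ rounds. Old mistakes disappear, but old decisions also leave the average at moments the outlet cannot choose. So we ask

**Q3:** *Does a shorter memory always help the learner?*

### 1.1 Our Contributions and Paper Roadmap

Section 2 states the model and our assumptions, which do not include convexity.

Section 3 develops the main tool. A no-regret learner need not be able to keep up with the best-in-hindsight decision, since it may compensate for lagging in one direction by overshooting in another. We show that a weaker speed limit does hold: the map from an audience to its optimal reputation cannot expand a certain volume (Proposition 2 and Theorem 3).

Section 4 answers the three questions.

- Under perfect memory, regret is either $O(\log T)$ or asymptotically linear. This holds for all uniformly Lipschitz cost families on all bounded convex decision sets (Theorem 5). In particular, the rate $\sqrt T$ never occurs.
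- Under our assumptions, the costs that can be learned with perfect memory are exactly the proper scoring rules (Theorem 6).
- Improper costs can be learned if and only if $H=o(T)$. Proper costs can be learned if and only if $\min\{H,T-H\}=o(T)$ (Theorem 7 and Corollary 8).

### 1.2 Related Work

The closest work is [Hebbar and Langbort, 2023]. Its sequel [Hebbar and Langbort, 2024] treats nonlinear responses to reputation in Stackelberg games, and its guarantees also require forgetful followers. Online optimization with memory [Anava et al., 2015; Kumar et al., 2023] gives bounds that grow with the memory length and become vacuous when it is proportional to $T$. Imperfect recall also appears among the necessary conditions of [Liu et al., 2026] for their notion of regret in repeated games. In contrast, we fix the costs and ask when perfect memory is harmless.

In online control, [Xu, 2026] characterizes learnability for linear systems with unconstrained inputs, and [Brown et al., 2024] assume local controllability. Neither covers perfect memory, where inputs are constrained and their influence decays like $1/t$.

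Proper scoring rules are classical [Savage, 1971; Gneiting and Raftery, 2007]. It is known that Follow-The-Leader has logarithmic regret for Lipschitz proper losses [Cesa-Bianchi and Lugosi, 2006; Luo et al., 2024], and our upper bounds are simple adaptations of that argument. Our contribution lies in the converses and the dichotomy.

The volume we use is the Holmes–Thompson volume of Funk geometry; see [Faifman, 2024]. Comparing volumes through the gradient of a convex function is the idea behind the Alexandrov–Bakelman–Pucci method; see [Cabré, 2008]. We know of no earlier use of these ideas for learning with memory.

## 2 Problem Setup

Let $n\ge2$ and $1\le H\le T$, and let $\Delta$ be the probability simplex in $\mathbb R^n$. In round $t$, the learner picks $v^t\in\Delta$, possibly at random. Its state is

$$x^t=\frac1{\min\{t,H\}}\sum_{s=\max\{1,t-H+1\}}^{t}v^s. \tag{1}$$

There are $n$ consumer types, with known costs $l_1,\dots,l_n$. For $r\in\mathbb R^n$, write $l_r=\sum_j r_jl_j$. After deciding, the learner observes an *audience* $r^t\in\Delta$ and pays $l_{r^t}(x^t)$. The audiences are fixed in advance. The minimax regret is

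$$\mathcal R(T,H)=\inf_{\text{learner}}\ \sup_{r^1,\dots,r^T}\Big\{\mathbb E\sum_{t=1}^T l_{r^t}(x^t)-\min_{x\in\Delta}\sum_{t=1}^T l_{r^t}(x)\Big\}.$$

Allowing only single-type audiences $r^t=e_j$ gives the same value. Indeed, a learner for single types can be run on types sampled from $r^t$. Its expected cost is unchanged, and sampling can only lower the expected benchmark.

Except in Theorem 5, we assume the following.

- **(A1) Regularity.** Each $l_j$ is $C^3$ on a neighbourhood of $\Delta$. For each $q\in\Delta$, the function $l_q$ has a unique minimizer $\psi(q)$ in $\Delta$. Its Hessian there is positive definite on $V=\{a:\sum_j a_j=0\}$.
- **(A2) Type $j$ favours action $j$.** Moving weight from another action to $j$ never increases $l_j$.
- **(A3) Unwanted actions are unused.** If $q_j=0$, then $\psi_j(q)=0$.

The costs are **proper** if $\psi(q)=q$ for all $q\in\Delta$. The following examples satisfy all three assumptions.

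| Cost $l_j(x)$ | Proper when |
|---|---|
| $c_j\lvert x-e_j\rvert^2$, with $c_j>0$ | all $c_j$ are equal |
| $-x_j+\frac\lambda2\lvert x\rvert^2$, with $0<\lambda\le1$ | $\lambda=1$ |
| $-x_j/\lvert x\rvert$ | always |

Some condition tying types to actions is needed. For $\lambda>1$, the second example violates (A2) and (A3). It is improper, but $\psi$ is affine, so playing $\psi(r^{t-1})$ gives logarithmic regret under perfect memory.

Throughout, $|\cdot|$ is the Euclidean norm. The constants $c,C>0$ depend only on the costs and may change from line to line. Assumption (A1) implies (see Appendix A)

$$l_q(x)-l_q(\psi(q))\ge c|x-\psi(q)|^2,\qquad |\psi(q)-\psi(q')|\le C|q-q'|. \tag{2}$$

Let $q^t=\frac1t\sum_{s\le t}r^s$, so that $\psi(q^t)$ is the *leader* after $t$ rounds. Let $\rho_t$ be the expected regret over the first $t$ rounds. We call round $t+1$ *frozen* if $r^{t+1}=q^t$.

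**Lemma 1.** *In a frozen round,*
$$\rho_{t+1}-\rho_t\ge c\,\mathbb E|x^{t+1}-\psi(q^t)|^2.$$
*Consequently, a learner with worst-case regret at most $R$ has $\rho_t\le R$ for every $t$ and every sequence. In particular, $\mathcal R(T,H)\ge\mathcal R(H,H)$.*

*Proof.* A frozen round does not change the leader, so the inequality follows from (2). Any prefix can be completed with frozen rounds, which gives the other statements. ∎

## 3 Going Beyond Tracking the Leader

### 3.1 Preliminaries on the motion of the leader

The be-the-leader inequality [Cesa-Bianchi and Lugosi, 2006, Lemma 3.1] states that

$$\rho_T\le\mathbb E\sum_{t=1}^T\big[l_{r^t}(x^t)-l_{r^t}(\psi(q^t))\big]. \tag{3}$$

Tracking the leader is therefore sufficient for low regret. To see what is necessary, we compare the velocities of the leader and the learner.

Fix $F\subseteq[n]$ with $|F|\ge2$. Let $\Delta_F$ be the corresponding face and $V_F$ its space of directions. Interiors, boundaries and volumes are taken relative to this face. By (A3), $\psi$ maps $\Delta_F$ into itself.

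For $q\in\Delta_F$, put $x=\psi(q)$. Define an inner product and a linear map $W=W_q$ on $V_F$ by

$$\langle a,b\rangle=\nabla^2l_q(x)[a,b],\qquad \langle Wd,a\rangle=-\nabla l_d(x)\cdot a.$$

Both depend continuously on $q$. We write $\|\cdot\|$ for the associated norm.

Call $q$ *critical* if $\nabla l_q(x)$ vanishes on $V_F$. Let $\Omega_F$ be the open set of interior points $q$ for which $\psi(q)$ is also interior. Every point of $\Omega_F$ is critical. By the implicit function theorem, $\psi$ is $C^1$ on $\Omega_F$ with derivative $W_q$.

Under perfect memory, and up to a common factor $1/t$, the velocities available to the learner and to the leader are

$$U=\Delta_F-x,\qquad Z=W(\Delta_F-q).$$

For a convex set $S\subset V_F$, write $h_S(p)=\sup_{u\in S}\langle p,u\rangle$ for its support function and $S^\circ=\{p:h_S(p)\le1\}$ for its polar.

### 3.2 Scripts and a volume inequality

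We test the learner with short random disturbances of the audience. A **script** is a finite rooted tree with two kinds of internal nodes:

- A *chance node* selects one of its children at random.
- A *segment* presents an audience $r\in\Delta_F$ for a given real duration and then passes to its only child.

Running a script produces a random path $r(\tau)$, $0\le\tau<\sigma$. Put

$$d=\int_0^\sigma(r(\tau)-q)\,d\tau,\qquad \pi(\tau)=\mathbb E\Big[\int_\tau^\sigma(r(s)-q)\,ds\ \Big|\ \text{chance moves up to time }\tau\Big].$$

The *mean* of the script is $W\,\mathbb Ed$, and its *score* is

$$\mathbb E\int_0^\sigma h_U(W\pi(\tau))\,d\tau-\tfrac12\mathbb E\|Wd\|^2. \tag{4}$$

The first term measures what a learner can gain by reacting to the disturbance. The second measures what the benchmark gains. Call $q$ **safe** for $F$ if no script has a negative score. The score of a fixed script is continuous in $q$, so the safe points form a closed set.

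**Proposition 2.** *If some $q\in\Omega_F$ is not safe, then $\mathcal R(T,T)\ge cT$ for all large $T$.*

The proof is in Appendix B.

At a safe point, let $\Phi(p)\in[0,\infty]$ be the infimum of the scores of scripts with mean $p$. The empty script gives $\Phi(0)=0$. Three operations on scripts give further properties of $\Phi$.

1. Joining scripts at a chance node averages their means and their scores. Hence $\Phi$ is convex.
2. Multiplying all durations by $\lambda>0$ gives $\Phi(\lambda p)=\lambda^2\Phi(p)$.
3. Prepending a segment of duration $s$ with $w=W(r-q)\in Z$ gives

$$\Phi(p+sw)\le\Phi(p)+\int_0^s\big[h_U(p+\tau w)-\langle w,p+\tau w\rangle\big]\,d\tau. \tag{5}$$

**Remark.** Nonnegative scores do not by themselves force $Z\subseteq U$. Suppose only that $MZ\subseteq U$ for some self-adjoint $M\succeq I$. Then $h_U(p)\ge\langle Mw,p\rangle$ for $w\in Z$. Induction on the tree shows that a script with mean $p$ has score at least $\frac12\langle p,(M-I)p\rangle\ge0$.

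Safety does force an inequality between volumes. On the interior of $\Delta_F$, define
$$\omega(q)=\prod_{j\in F}\frac1{q_j}.$$

**Theorem 3 (Volume inequality).** *If $q\in\Omega_F$ is safe, then*
$$\omega(\psi(q))\,|\det W_q|\le\omega(q). \tag{6}$$
*Equality implies $Z=U$.*

*Proof.* If $W$ is singular, the inequality is strict. Otherwise, $0$ is interior to $Z$. Every $p\in V_F$ is then the mean of a single segment, so $\Phi$ is finite and has a subgradient everywhere.

Let $\xi\in\partial\Phi(p)$ and $w\in Z$. Combine (5) with $\Phi(p+sw)\ge\Phi(p)+s\langle\xi,w\rangle$, divide by $s$, and let $s\downarrow0$. This gives
$$\langle w,p+\xi\rangle\le h_U(p).$$
Thus $p\in U^\circ$ implies $p+\xi\in Z^\circ$.

Consider the proximal map
$$P(y)=\arg\min_p\{\Phi(p)+\tfrac12\|p-y\|^2\}.$$
It satisfies $P(p+\xi)=p$, so $U^\circ\subseteq P(Z^\circ)$. It is 1-Lipschitz and is the gradient of a convex function [Moreau, 1965]. Almost everywhere, its derivative is therefore self-adjoint with eigenvalues in $[0,1]$. The area formula gives

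$$\operatorname{vol}U^\circ\le\int_{Z^\circ}\det DP\le\operatorname{vol}Z^\circ. \tag{7}$$

For interior $\beta$, the volume of $(\Delta_F-\beta)^\circ$ is proportional to $\omega(\beta)$ (Appendix A). So $\operatorname{vol}U^\circ$ and $\operatorname{vol}Z^\circ$ are the same multiple of $\omega(x)$ and of $\omega(q)/|\det W|$, respectively. This proves (6).

If equality holds, then $DP=I$ almost everywhere on $Z^\circ$. Since $P(0)=0$, the map $P$ is the identity on $Z^\circ$. Hence $U^\circ\subseteq Z^\circ$. These convex bodies have equal volume, so they coincide, and $Z=U$. ∎

## 4 Learning with Nonlinear Average Dependent Costs

### 4.1 Designing the Learner

Two simple rules give all our upper bounds. Neither needs to know $H$ or $T$, and in both $v^1$ is arbitrary.

**Proposition 4.**

1. *The rule $v^t=\psi(q^{t-1})$ has regret at most $CH\ln(eT/H)$.*
2. *For proper costs, the rule $v^t=r^{t-1}$ has regret at most $C\big(\ln(eT)+(T-H)^2/H\big)$.*

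*Proof.* For $t>H$, the first rule makes $x^t$ an average of leaders $\psi(q^s)$ with $t-H\le s<t$. Each satisfies $|q^s-q^t|\le CH/t$. By (2), for all $t$,
$$|x^t-\psi(q^t)|\le C\min\{1,H/t\}.$$

Under the second rule, $x^t-q^t=(v^1-r^t)/t$ for $t\le H$. After round $H$, both $x^t$ and $q^t$ move by at most $C/H$ per round. So $|x^t-q^t|\le C(t-H+1)/H$ for $t>H$.

The costs are Lipschitz, so both claims follow from (3). ∎

### 4.2 The Challenge of Perfect Memory

We first answer **Q2**, without using (A1)–(A3).

**Theorem 5 (Logarithmic or linear).** *Let decisions lie in a convex set of diameter $D$ in a normed space. Let the stage costs come from any nonempty family of $G$-Lipschitz functions, each revealed after the decision. Let $\mathcal R_T$ be the minimax regret when all past decisions are averaged. Then $\gamma=\lim_T\mathcal R_T/T$ exists, and for every $T$,*
$$0\le\mathcal R_T\le\gamma T+GD(1+\ln T).$$

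*Proof.* A constant cost sequence shows that $\mathcal R_T\ge0$. Put $\gamma=\liminf_N\mathcal R_N/N$.

Fix $T\le N$ and let $k=\lfloor N/T\rfloor$. Take a learner $\mathcal A$ for horizon $N$ with regret at most $\mathcal R_N+1$. One round changes the regret by at most $GD$. So the regret of $\mathcal A$ over its first $kT$ rounds is at most $\mathcal R_N+1+GDT$.

We build a learner for horizon $T$. It picks $v^1$ arbitrarily. After observing the cost of round $t$, it feeds that cost to $\mathcal A$ for a block of $k$ rounds. It takes $v^{t+1}$ to be the average decision of $\mathcal A$ in that block.

Let $y$ be the state of $\mathcal A$ after $t-1$ blocks, with $y$ arbitrary if $t=1$. Our state $x^t$ has the form $\frac{t-1}ty+\frac1tv$ for some $v$ in the decision set. So does every state of $\mathcal A$ during block $t$. These states therefore differ by at most $D/t$, and
$$\mathcal R_T\le\frac{\mathcal R_N+1+GDT}{k}+GD\sum_{t=1}^T\frac1t.$$

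Let $N\to\infty$ along a sequence attaining $\gamma$. This gives the stated bound, which also implies $\limsup_T\mathcal R_T/T\le\gamma$. ∎

We now return to (A1)–(A3) and answer **Q1**.

**Theorem 6 (Only proper costs can be learned).** *If the costs are proper, then $\mathcal R(T,T)\le C\ln(eT)$. Otherwise, $\mathcal R(T,T)\ge cT$ for all large $T$.*

*Proof.* The first statement follows from Proposition 4. By Proposition 2, it remains to prove that the costs are proper whenever, for every $F$, all points of $\Omega_F$ are safe.

We show by induction on $|F|$ that $\psi$ is the identity on $\Delta_F$. For $|F|=1$, this is (A3). Let $|F|\ge2$, and suppose that $\psi$ fixes every boundary point of $\Delta_F$. By the no-retraction theorem, $\psi$ maps $\Delta_F$ onto itself. Every preimage of an interior point lies in $\Omega=\Omega_F$.

Let $\mu$ be the measure with density $\omega$. For measurable $S\subseteq\Omega$, the area formula and Theorem 3 give

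$$\mu(\psi(S))\le\int_S\omega(\psi(q))\,|\det W_q|\,dq\le\mu(S). \tag{8}$$

If $\mu$ were finite, surjectivity would force equality in (6). It is infinite near the boundary, so we must first control $\psi$ there.

**Step 1: every boundary point is critical.** Suppose that a boundary point $b$ is not. By continuity, it has an open neighbourhood $N$ in $\Delta_F$ that contains no critical point, and hence no point of $\Omega$. Take a closed ball $B\subset N$ of $\Delta_F$ centred at $b$.

The compact set $S=\psi^{-1}(B)\setminus N$, with the preimage taken in $\Delta_F$, contains no boundary point, because boundary points are fixed. Thus $\mu(S)<\infty$. However, $\psi(S\cap\Omega)$ contains every point of $B$ that is interior to $\Delta_F$. These points have infinite measure, contradicting (8).

**Step 2: the leader leaves a facet no faster than the learner can.** Fix $i\in F$ and $b\in\Delta_F$ with $b_i=0$. Write $w_j=W_b(e_j-b)$, and let $\kappa$ be the $i$-th coordinate of $w_i$. We claim that

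$$\kappa\le1. \tag{9}$$

Suppose that $\kappa>1$. By continuity, we may assume that $b_j>0$ for all $j\in F\setminus\{i\}$.

We first check that $b$ is safe. Let $q^\delta=b+\delta(e_i-b)$. By Step 1 and the implicit function theorem, $l_{q^\delta}$ has a stationary point $b+\delta w_i+O(\delta^2)$ in the affine hull of $\Delta_F$. For small $\delta>0$, this point is interior. It equals $\psi(q^\delta)$, because both lie in a fixed small ball around $b$ on which $l_{q^\delta}$ is strictly convex. Thus $q^\delta\in\Omega$ is safe, and so is its limit $b$.

By Step 1, $\nabla l_q(q)$ vanishes on $V_F$ for all $q$ in the facet. Differentiating along the facet gives $w_j=e_j-b$ for $j\ne i$. For such $j$, criticality and (A2) give
$$h_U(w_j)=\max_{k\in F}\big[-\nabla l_j(b)\cdot(e_k-b)\big]=\langle w_j,e_j-b\rangle=\|w_j\|^2.$$
Applying (5) with $p=0$ shows that $\Phi(sw_j)=0$ for all $s\ge0$. These vectors positively span $V'=\{a\in V_F:a_i=0\}$, so $\Phi=0$ on $V'$ by convexity. Together with $w_i$, they positively span the half-space $\{p:p_i\ge0\}$, so $\Phi$ is finite there.

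For $a\in V'$ and $0<\lambda<1$, convexity and homogeneity give
$$\Phi(p+a)\le\lambda\Phi(p/\lambda)+(1-\lambda)\Phi\big(a/(1-\lambda)\big)=\Phi(p)/\lambda.$$
Letting $\lambda\uparrow1$, and repeating with $-a$, shows that $\Phi$ is invariant under translation by $V'$. Therefore $\Phi(p)=\theta p_i^2$ on the half-space, for some $\theta\ge0$.

Let $\nu\in V_F$ represent the $i$-th coordinate, so that $\langle\nu,a\rangle=a_i$. Then $\nu_i>0$, $h_U(\nu)=1$ and $\langle w_i,\nu\rangle=\kappa$. By (5),
$$0\le\Phi(\nu+sw_i)-\Phi(\nu)\le s(1-\kappa)+O(s^2).$$
This is impossible for small $s>0$, which proves (9).

**Step 3: equality holds in (6) almost everywhere.** Let $q\in\Omega$ and $i\in F$, and write $q=b+q_i(e_i-b)$ with $b_i=0$. By (2), $|\psi(q)-b|\le Cq_i$. Both $q$ and $b$ are critical, so expanding the stationarity equation for $q$ at $b$ gives
$$\psi(q)=b+q_iW_b(e_i-b)+O(q_i^2).$$
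The error is uniform by (A1) and compactness. By (9), there is a constant $C_*$ such that

$$\psi_i(q)\le q_i+C_*q_i^2\qquad(q\in\Omega,\ i\in F). \tag{10}$$

Let $S_\delta=\{q\in\Delta_F:\min_{j\in F}q_j\ge\delta\}$ and $\delta'=\delta+C_*\delta^2$. By (10), every preimage of a point of $S_{\delta'}$ lies in $S_\delta$. Hence $S_{\delta'}\subseteq\psi(S_\delta\cap\Omega)$, and (8) yields

$$\int_{S_\delta}\Big[\omega(q)-\mathbf 1_\Omega(q)\,\omega(\psi(q))\,|\det W_q|\Big]dq\le\mu(S_\delta\setminus S_{\delta'}). \tag{11}$$

To bound the right side, split the set according to its largest coordinate, which is at least $1/n$, and integrate over the other coordinates. For small $\delta$, one of those lies in $[\delta,\delta']$ and the rest lie in $[\delta,1]$. Thus
$$\mu(S_\delta\setminus S_{\delta'})\le C\ln(\delta'/\delta)\,\ln^{|F|-2}(1/\delta)\longrightarrow0\qquad(\delta\downarrow0).$$

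The integrand in (11) is nonnegative, so it vanishes almost everywhere. Almost every $q$ therefore lies in $\Omega$ and satisfies (6) with equality.

**Step 4: conclusion.** By Theorem 3, $Z=U$ for a dense set of $q$. At such points, the affine map $r\mapsto\psi(q)+W_q(r-q)$ is a bijection of $\Delta_F$, so it sends vertices to vertices.

For each $j\in F$, the continuous function $q\mapsto\psi(q)+W_q(e_j-q)$ thus takes values in a finite set. It is therefore constant. Evaluating it at $q=e_j$ gives
$$\psi(q)+W_q(e_j-q)=e_j\qquad(q\in\Delta_F).$$
Multiplying by $q_j$ and summing over $j$ gives $\psi(q)=q$. ∎

### 4.3 Regret Analysis

We can now treat every memory length.

**Theorem 7.** *Define*
$$\Lambda=\begin{cases}H(1-H/T)^2&\text{if the costs are proper},\\ H&\text{otherwise}.\end{cases}$$
*Then, for all $1\le H\le T$,*
$$c\Lambda-C\ \le\ \mathcal R(T,H)\ \le\ C\big(\ln(eT)+\Lambda\ln(eT/H)\big).$$

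*Proof.* If the costs are improper or $H\le T/2$, then $H\le4\Lambda$, and the first rule of Proposition 4 gives the upper bound. In the remaining case, $(T-H)^2/H\le4\Lambda$, and the second rule gives it.

For improper costs, Lemma 1 and Theorem 6 give $\mathcal R(T,H)\ge\mathcal R(H,H)\ge cH-C$. For proper costs, Appendix C proves
$$\mathcal R(T,H)+1\ge c\,\frac{\min\{H,T-H\}^2}{H}\ge c\Lambda.\qquad∎$$

**Corollary 8.** *Let $H=H(T)$. For improper costs, $\mathcal R(T,H)=o(T)$ if and only if $H=o(T)$. For proper costs, $\mathcal R(T,H)=o(T)$ if and only if $\min\{H,T-H\}=o(T)$.*

The answer to **Q3** is therefore negative. For squared-distance costs, regret is at most logarithmic at $H=1$ and at $H=T$, but linear at $H=T/2$. Learnability at $H=T$ is also fragile: giving one type a slightly larger weight makes the regret linear.

## 5 Conclusions & Future Work

Perfect memory leaves only two possibilities for Lipschitz costs, logarithmic and linear regret. Under (A1)–(A3), properness decides between them. It also determines how regret depends on every other memory length.

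Several questions remain. Our bounds differ by a logarithmic factor for short memories, and we have not tracked how the constants depend on $n$. The proof of Theorem 6 uses (A2) only in Step 2, and we do not know whether it can be dropped. It would also be interesting to characterize learnability for general decision sets and for averages that give more weight to recent decisions.

## Appendix A: Some Useful Facts

**Proof of (2).** Uniqueness of minimizers and compactness make $\psi$ continuous. Hence the Hessian of $l_q$ is uniformly positive definite on $V$ within a fixed distance of $\psi(q)$. First-order optimality and Taylor's theorem give quadratic growth within that distance. Beyond it, $l_q(x)-l_q(\psi(q))$ has a positive minimum by compactness. This proves the first inequality.

Adding that inequality for $q$ and for $q'$ gives
$$2c|\psi(q)-\psi(q')|^2\le l_{q-q'}(\psi(q'))-l_{q-q'}(\psi(q))\le C|q-q'|\,|\psi(q)-\psi(q')|,$$
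which proves the second. ∎

**Volume of the polar simplex.** Let $\nu_j\in V_F$ represent the $j$-th coordinate, so that $\sum_{j\in F}\nu_j=0$. The simplex $\Delta_F-\beta$ is defined by $\langle\nu_j,u\rangle\ge-\beta_j$. Its polar therefore has vertices $-\nu_j/\beta_j$.

Split the polar into cones from the origin over its facets. The cone omitting vertex $j$ has volume $K\prod_{k\ne j}\beta_k^{-1}$. The constant $K$ does not depend on $\beta$, and it does not depend on $j$ because the $\nu_j$ sum to zero. Summing over $j$ gives $K\omega(\beta)$. ∎

## Appendix B: Proof of Proposition 2

Fix an unsafe $q\in\Omega_F$, and let $x=\psi(q)$.

### B.1 Preparing the script

Take a script with score $a_0<0$. Since $q$ is interior, some single segment has displacement $-\mathbb Ed$; let its score be $b_0$. Run the original script with probability $\lambda$. Otherwise, run the segment with its duration multiplied by $\lambda/(1-\lambda)$.

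The resulting script has $\mathbb Ed=0$. Its score is
$$a=\lambda a_0+\frac{\lambda^2b_0}{1-\lambda},$$
which is negative for small $\lambda$. Fix such a $\lambda$, and let $B$ bound $|\pi(\tau)|$ for this script.

Now run $N$ independent copies in succession. Each has zero expected displacement. So the combined script has $\mathbb Ed=0$, score $Na$, and still satisfies $|\pi(\tau)|\le B$. We use this script from now on.

Let $t_0=\lfloor T/4\rfloor$ and $M=\epsilon t_0$, for a small $\epsilon>0$. The adversary proceeds as follows.

1. It presents $q$ in rounds $1,\dots,t_0$.
2. In round $t>t_0$, it presents $r(\tau_t)$, where $\tau_t=(t-t_0-1)/M$, for as long as $\tau_t<\sigma$. Let $t_1$ be the last round before the script ends.
3. All later rounds are frozen.

For small $\epsilon$ and large $T$, we have $t_1\le T/2$. Below, constants in $O(\cdot)$ may depend on the script and on $N$, but not on $\epsilon$, $T$ or the learner. The constants $c,C$ do not depend on $N$.

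The regret is the sum of three terms:

- $(A)$, the learner's cost minus the cost of the fixed state $x$, through round $t_1$;
- $(B)$, the cost of $x$ minus the benchmark, through round $t_1$;
- $(C)$, the regret added by the frozen rounds after $t_1$.

Let $Y=\sum_{t_0<s\le t_1}\sum_{j\notin F}v_j^s$ be the weight the learner places outside $F$ during the script.

### B.2 Bounding term (A)

Put $\eta=x^{t_0}-x$. The state moves by at most $\sqrt2/t$ in round $t$. So $|x^t-x|\ge|\eta|/2$ whenever $t_0(1-|\eta|/8)\le t\le t_0$. By (2),
$$\sum_{t\le t_1}[l_q(x^t)-l_q(x)]\ge ct_0|\eta|^3.$$

During the script,
$$x^t-x=\eta+\frac1{t_0}\sum_{t_0<s\le t}(v^s-x)+O(\epsilon|\eta|+\epsilon^2).$$
Write $l_{r^t}=l_q+l_{r^t-q}$, and expand the second summand at $x$. This gives

$$(A)\ge ct_0|\eta|^3-O\big(\epsilon T(|\eta|+\epsilon)^2+1\big)+\sum_{t_0<t\le t_1}\nabla l_{r^t-q}(x)\cdot\Big(\eta+\frac1{t_0}\sum_{t_0<s\le t}(v^s-x)\Big).$$

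Minimizing over $|\eta|$ shows that the first two terms together are at least $-O(\epsilon^3T+1)$. The part of the sum containing $\eta$ has expectation $O(1)$, because $\eta$ is independent of the script and $\mathbb Ed=0$.

In the remaining part, exchange the sums over $s$ and $t$. Condition on the learner's randomness and the chance moves up to time $\tau_s$. These determine $v^s$ and whether $s\le t_1$. The conditional mean of $\sum_{s\le t\le t_1}(r^t-q)$ is $M\pi(\tau_s)+O(1)$. Moreover, for every $v\in\Delta$,
$$-\nabla l_{\pi(\tau)}(x)\cdot(v-x)\le h_U(W\pi(\tau))+CB\sum_{j\notin F}v_j.$$

Replacing the Riemann sum by its integral, we obtain
$$\mathbb E(A)\ge-\epsilon^2t_0\,\mathbb E\int_0^\sigma h_U(W\pi(\tau))\,d\tau-CB\epsilon\,\mathbb EY-O(\epsilon^3T+1).$$

### B.3 Bounding terms (B) and (C)

The cumulative cost function through round $t_1$ is $t_1l_q+Ml_d+O(1)$. For small $\epsilon$, the point $x+\epsilon Wd$ lies in $\Delta_F$. Using it as a comparator and expanding at $x$, where $\nabla l_q$ vanishes on $V_F$, gives
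$$(B)\ge\tfrac12\epsilon^2t_0\|Wd\|^2-O(\epsilon^3T+1).$$

After round $t_1$, the leader lies in $\Delta_F$ by (A3). Since nothing is forgotten, the state has weight at least $Y/T$ outside $F$ in each of at least $T/2$ frozen rounds. By (2), $(C)\ge cY^2/T$.

Finally, $cY^2/T-CB\epsilon Y\ge-CB^2\epsilon^2t_0$. Adding the three bounds and using (4), the expected regret is at least
$$\epsilon^2t_0\big(N|a|-CB^2\big)-O(\epsilon^3T+1).$$

Choose $N$ so that the bracket is at least $1$, and then choose $\epsilon$ small. The result is at least $cT$ for large $T$. The audiences are generated independently of the learner, so some fixed sequence forces at least this regret. ∎

## Appendix C: The Lower Bound for Proper Costs

Assume that $\psi(q)=q$. Fix a learner with worst-case regret at most $R$, where $R\ge1$, and let $m=\min\{H,T-H\}$. We prove that $R\ge cm^2/H$.

Write $\eta^t=x^t-q^t$ and $\mathcal Q=\{q\in\Delta:\min_jq_j\ge1/(2n)\}$. For interior $q$, the gradient $\nabla l_q(q)$ vanishes on $V$. Differentiating this identity gives
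$$\nabla l_j(q)\cdot a=-\nabla^2l_q(q)[e_j-q,a]\qquad(a\in V).$$
For $q\in\mathcal Q$, the set $\Delta-q$ contains a ball of fixed radius in $V$. Hence

$$\max_j\nabla l_j(q)\cdot a\ge c|a|\qquad(q\in\mathcal Q,\ a\in V). \tag{12}$$

The benchmark increases in round $t+1$ by at most $l_{r^{t+1}}(q^t)$. Therefore

$$\rho_{t+1}-\rho_t\ge\mathbb E\,l_{r^{t+1}}(x^{t+1})-l_{r^{t+1}}(q^{t+1})-C/t. \tag{13}$$

**Claim 9.** *There is $\epsilon_0\in(0,1]$ with the following property. Suppose that $q^t\in\mathcal Q$, $1\le k\le\epsilon_0t$, $t+k\le H$, and*
$$\rho_t\ge-C_0R,\qquad k\,\mathbb E|\eta^t|^2\le C_0R.$$
*Then $k|\mathbb E\eta^t|\le C_1R$. Moreover, $\rho_{t+k}\ge-C_1R$ after $k$ further rounds of any single type. Here $C_1$ depends only on $C_0$ and the costs.*

*Proof.* Continue with type $j$. By (A2), the learner can do no better than to play $e_j$, so for $i\le k$,
$$l_j(x^{t+i})\ge l_j\Big(q^{t+i}+\frac t{t+i}\eta^t\Big).$$
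Taylor's theorem and (13) give
$$\rho_{t+k}\ge\rho_t+k\,\nabla l_j(q^t)\cdot\mathbb E\eta^t-C\epsilon_0k|\mathbb E\eta^t|-Ck\,\mathbb E|\eta^t|^2-C.$$

The left side is at most $R$ by Lemma 1. Choosing $j$ by (12), with $\epsilon_0$ small, gives the first conclusion. Substituting it back gives the second conclusion for every $j$. ∎

We may assume that $R\le\theta m^2/H$ for a small constant $\theta$, since otherwise there is nothing to prove. Then $H\ge m\ge1/\theta$, so the integer choices below are possible. The constants below do not depend on $\theta$.

**Moving the audience.** Start with the uniform audience $\bar q$. On this constant sequence, (2) gives $\sum_t\mathbb E|\eta^t|^2\le CR$. Choose $t_0\in[H/4,H/2]$ with $\mathbb E|\eta^{t_0}|^2\le CR/H$.

After round $t_0$, present type $1$ for $\lfloor\epsilon_0H/4\rfloor$ rounds. The empirical audience becomes some $q\in\mathcal Q$ with $|q-\bar q|\ge c$. By Claim 9, the regret at that point is at least $-CR$.

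**Locating the state at time $H$.** Freeze the audience until round $H$. By Lemma 1, $\rho_t\ge-CR$ throughout this phase, and
$$\sum_{3H/4<t\le H}\mathbb E|\eta^t|^2\le CR.$$

Let $k_1=\lceil\sqrt{RH}\rceil\le2\sqrt\theta\,m$. Choose $t_1\in[H-2k_1,H-k_1]$ with $k_1\mathbb E|\eta^{t_1}|^2\le CR$. Claim 9 gives $|\mathbb E\eta^{t_1}|\le CR/k_1$. The state moves by at most $Ck_1/H$ between rounds $t_1$ and $H$. Since $R\le H$, we obtain

$$|\mathbb E\eta^H|+\mathbb E|\eta^H|^2\le C\sqrt{R/H}. \tag{14}$$

**Using the expiring decisions.** By (12), some type $j$ satisfies $\nabla l_j(q)\cdot(q-\bar q)\ge c$. After round $H$, present this type for $k=\lfloor\alpha m\rfloor$ rounds, where $\alpha\le1/4$ is a small constant.

By round $H+i$, the first $i$ decisions have expired. Their sum is $ix^i=i(\bar q+\eta^i)$, since $i\le t_0$. Assumption (A2) therefore gives
$$l_j(x^{H+i})\ge l_j\Big(q+\eta^H+\frac iH(e_j-\bar q-\eta^i)\Big).$$
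Meanwhile, the leader is
$$q^{H+i}=q+\frac iH(e_j-q)+O(i^2/H^2).$$

Expanding both costs at $q$ and using (14), we get
$$\mathbb E\,l_j(x^{H+i})-l_j(q^{H+i})\ge c\frac iH-C\Big(\sqrt{\frac RH}+\frac iH\mathbb E|\eta^i|+\frac{i^2}{H^2}\Big).$$

By Cauchy–Schwarz, $\sum_{i\le k}\mathbb E|\eta^i|\le C\sqrt{kR}$. Summing over $i$ and using (13) now gives
$$R\ge\rho_{H+k}\ge c\frac{k^2}H-Ck\sqrt{\frac RH}-C\frac{k^3}{H^2}-CR.$$

For small $\alpha$, the cubic term is at most half of the positive term. The remaining inequality forces $R\ge ck^2/H\ge cm^2/H$. Taking $R=\mathcal R(T,H)+1$ completes the proof. ∎
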